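# Exact Minimax Risk for Covariance and Precision Differences in High-Dimensional Common Reducing Subspace Models

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** The common reducing subspace model is used to estimate how covariance and precision matrices differ across populations, but its efficiency theory holds the dimension fixed. We find the exact limiting minimax risk, under squared Frobenius loss, when the dimension is proportional to the sample size. The data are Wishart, the number of groups and the subspace dimension are fixed, and the limiting ratio of dimension to sample size is any positive number other than one. The shared part of the covariance may have any limiting spectrum, provided all eigenvalues stay within known positive bounds. No sparsity, eigengap or commutativity is assumed. The risk is given by the largest solution of a matrix equation whose size is the subspace dimension. One polynomial-time estimator attains it while knowing only the eigenvalue bounds and an upper bound on the subspace dimension.

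**KEY WORDS:** Adaptive estimation; Differential network; Envelope models; Minimax risk; Random matrices; Reducing subspace.

## 1. Introduction

This article asks how accurately the difference between two large covariance or precision matrices can be estimated from a limited sample. Wang, Zhang and Li (2019), motivated by brain connectivity studies, assumed that the populations differ only on a low-dimensional subspace that reduces every covariance matrix. Their model extends the envelopes of Cook, Li and Chiaromonte (2010), and is an alternative to sparse differential networks (Zhao, Cai and Li, 2014). They proved that maximum likelihood improves on the sample estimator when the dimension $p$ is fixed and the sample size $N$ grows. That result does not say what accuracy is possible when $p$ is comparable to $N$, and their estimator is undefined when $p>N$.

We settle the estimation problem for $p/N\to\gamma\ne1$, with Wishart data, a fixed number of groups, a fixed subspace dimension, and eigenvalues within known positive bounds. First, we obtain the limiting minimax risk with its exact constant, for an arbitrary limiting nuisance spectrum. The subspace need not produce any outlying sample eigenvalue. Second, one formula covers covariances, precisions, and every other continuous matrix function, whether or not $p>N$. Third, the bound is attained in polynomial time, by a spectral method built on a corrected likelihood equation. Finally, the method adapts to the unknown parameters, whereas the lower bound applies even to an oracle that knows everything except the orientation of the basis.

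Existing exact results concern other settings. Kwon and Zou (2023) computed limiting risks for envelope regression with the subspace known. Donoho, Gavish and Johnstone (2018) found optimal eigenvalue shrinkers for a spiked covariance with isotropic noise. Lelarge and Miolane (2019) found the Bayes risk of low-rank estimation in independent Gaussian noise. For several matrices with Wigner noise, Agterberg (2026) studied optimal estimation of a common subspace, and Yang, Sen and Lu (2026) obtained sharp recovery thresholds.

The closest technical work treats rank-one signals in rotationally invariant noise. There, Bayes risks have been predicted by the replica method (Barbier et al., 2023; Chen et al., 2026), and Dudeja, Liu and Ma (2024) proved optimality within a class of iterative algorithms. Our model is different, but it shares their main obstacle: averaging over the nuisance eigenvectors gives a likelihood that does not factorize. We use the message passing iteration of Ma and Ping (2017) and Rangan, Schniter and Fletcher (2019), and an integration argument of the kind in Deshpande and Montanari (2014). The main new steps are a deterministic comparison inequality for the averaged likelihood, and the entropy bound that follows from it. Together they give a lower bound over all estimators, for any fixed subspace dimension.

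## 2. Model

### 2.1 *Preparations*

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. The Stieltjes transform of a measure $\mu$ is $\int(x-\zeta)^{-1}d\mu(x)$.

Let $\gamma>0$, and let $H$ be a probability measure with compact support in $(0,\infty)$. The Marchenko–Pastur equation

$$\zeta=-\frac1{m(\zeta)}+\gamma\int\frac{t\,dH(t)}{1+t\,m(\zeta)},\qquad \operatorname{Im}\zeta>0,\quad \operatorname{Im}m(\zeta)>0,\tag{1}$$

has a unique solution, which is the Stieltjes transform of a probability measure $\mu$. Suppose that an $N\times p$ matrix $X_0$ has independent $\mathcal N(0,\Sigma/N)$ rows, $p/N\to\gamma$, and the spectral distribution of $\Sigma$ tends to $H$. Then the spectral distribution of $X_0X_0^{\mathrm T}$ tends to $\mu$ (Silverstein, 1995). The function $m$ extends continuously to $\mathbb R\setminus\{0\}$ (Silverstein and Choi, 1995), and is analytic at zero if $\gamma>1$.

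Let $F$ be the measure that agrees with $\mu$ on $(0,\infty)$ and has mass $(\gamma-1)_+$ at zero. It is the limit of $N^{-1}$ times the eigenvalue counting measure of $X_0^{\mathrm T}X_0$, and has total mass $\gamma$.

### 2.2 *Common reducing subspace model in high dimension*

We observe independent Wishart matrices $D_{i,k}\sim W_p(\Delta_k/d,d)$, for $i\le n_k$ and $k\le K$, with $d$ an integer and

$$\Delta_k=\Gamma\Omega_k\Gamma^{\mathrm T}+\Gamma_0\Omega_0\Gamma_0^{\mathrm T}.\tag{2}$$

Here $(\Gamma,\Gamma_0)$ is orthogonal and $\Gamma$ has $u\ge1$ columns. The dimension $u$ is the smallest for which (2) holds. Put $N_k=n_kd$ and $N=\sum_kN_k$. The group means $S_k=n_k^{-1}\sum_iD_{i,k}$ are sufficient, and $S=\sum_k(N_k/N)S_k$ is the pooled mean. We assume the following as $N\to\infty$.

**(C1)** $K$, $u$ and $\Omega_1,\dots,\Omega_K$ are fixed, $N_k/N\to\pi_k>0$, and $p/N\to\gamma\in(0,\infty)\setminus\{1\}$.

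**(C2)** For a known integer $\kappa\ge u$, the eigenvalues of $\Omega_0,\dots,\Omega_K$ lie in $[1/\kappa,\kappa]$. The spectral distribution of $\Omega_0$ converges to some $H$.

Let $\Omega=\sum_k\pi_k\Omega_k$. By minimality of $u$, no eigenvector $v$ of $\Omega$ satisfies $\Omega_kv=\Omega v$ for all $k$.

For a continuous function $f$ on $[1/\kappa,\kappa]$, the target is

$$\delta=f(\Delta_1)-f(\Delta_2)=\Gamma T\Gamma^{\mathrm T},\qquad T=f(\Omega_1)-f(\Omega_2).$$

The choices $f(x)=x$ and $f(x)=1/x$ give covariance and precision differences. The minimax risk is

$$R_N=\inf_{\widehat\delta}\ \sup_{(\Gamma,\Gamma_0)}\ \mathrm E\|\widehat\delta-\delta\|_F^2 .$$

The estimator in this infimum may depend on $\Omega_0,\dots,\Omega_K$. Thus $R_N$ measures the difficulty of each nuisance spectrum separately.

### 2.3 *Existence of the limiting overlap*

For $x>0$ set $a(x)=2x\operatorname{Re}m(x)$ and $b(x)=x|m(x)|^2$. If $\gamma>1$, also set $a(0)=\gamma-1$ and $b(0)=(\gamma-1)m(0)$. Define

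$$\Pi(x)=x\,\Omega^{-1}+a(x)I+b(x)\,\Omega .$$

For $x>0$, its eigenvalues are $x|1+\omega m(x)|^2/\omega$, where $\omega$ runs over the eigenvalues of $\Omega$. Consider the following equations in $u\times u$ matrices $A,B\succeq0$:

$$\sum_k\pi_k(\Omega_k^{-1}+A)^{-1}=\int x\{\Pi(x)+xB\}^{-1}dF(x)=(\Omega^{-1}+A+B)^{-1}.\tag{3}$$

**PROPOSITION 1:** *Under (C1) and (C2), the equations (3) have a solution $(A,B)$ that dominates every other solution in both coordinates. For this solution,*

$$M=I-\int\{\Pi(x)+xB\}^{-1}dF(x)\tag{4}$$

*satisfies $0\preceq M\preceq I$.*

The proof computes $(A,B)$ as a limit of monotone iterations. The overlap matrix $M$ measures how much of the subspace the data reveal. Define

$$R=\operatorname{tr}(T^2)-\operatorname{tr}(TMTM).\tag{5}$$

### 2.4 *Connection with the shared subspace model*

Franks and Hoff (2019) take the covariance outside the subspace to be isotropic. If $\Omega_0=I$, then (1) becomes $\zeta m^2+(\zeta+1-\gamma)m+1=0$. On the support of $F$ this gives $b(x)=1$ and $a(x)=\gamma-1-x$, so that

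$$\Pi(x)=x(\Omega^{-1}-I)+\Omega+(\gamma-1)I.\tag{6}$$

We do not require the eigenvalues of $\Omega_k$ to exceed those of $\Omega_0$.

## 3. Estimation

### 3.1 *A corrected likelihood equation*

Stationary points of the objective function of Wang et al. (2019) satisfy

$$\sum_k\frac{N_k}NS_k\Gamma(\Gamma^{\mathrm T}S_k\Gamma)^{-1}-2\Gamma+S^{-1}\Gamma(\Gamma^{\mathrm T}S^{-1}\Gamma)^{-1}=0 .$$

We work instead with the self-adjoint linear operator

$$\mathcal Lw=\sum_k\frac{N_k}NS_k\,w\,\Omega_k^{-1}+a(S)\,w+b(S)\,w\,\Omega,\qquad w\in\mathbb R^{p\times u}.\tag{7}$$

The coefficient $-2$ has become $a(S)$. The matrix $S^{-1}$ has become $b(S)$, the inverse of the nonlinear shrinkage estimate of Ledoit and Péché (2011).

Let $\mathcal L'$ be a self-adjoint operator on $\mathbb R^{p\times u'}$, and let $\rho>0$. Let $\lambda_*$ be its $(\lfloor\rho N\rfloor+1)$th smallest eigenvalue, or infinity if there is none. Take all eigenvectors with eigenvalue below $\lambda_*$, and let $P_\rho(\mathcal L')$ be the projection of $\mathbb R^p$ onto the span of their columns. Its rank is at most $u'\rho N$.

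**PROPOSITION 2:** *Under (C1) and (C2), for every $\rho>0$, the projection $P=P_\rho(\mathcal L)$ satisfies $\limsup_N\mathrm E\|\delta-P\delta P\|_F^2\le R$.*

So it suffices to keep an arbitrarily small fraction of the dimensions. The compressed target $P\delta P$ can then be estimated from a small part of the sample.

### 3.2 *Refitting and selection*

Write $(N_k/N)S_k=X_k^{\mathrm T}X_k$ with $X_k\in\mathbb R^{N_k\times p}$, and multiply $X_k$ on the left by an independent Haar orthogonal matrix. The rows of $\sqrt NX_k$ are then independent $\mathcal N(0,\Delta_k)$ observations, which can be split into subsamples. Let $X$ stack the $X_k$, so that $S=X^{\mathrm T}X$.

Let $f_\ell(x)=\sum_{j\le\ell}c_jx^j$ be the Bernstein polynomial of $f$ on $[1/\kappa,\kappa]$. Given a subsample of group $k$, divide it into $\ell$ equal batches with second moment matrices $S_k^{(1)},\dots,S_k^{(\ell)}$. Put

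$$\widehat D_\ell=\sum_{j=1}^\ell c_j\big(S_1^{(1)}\cdots S_1^{(j)}-S_2^{(1)}\cdots S_2^{(j)}\big).$$

This is unbiased for $f_\ell(\Delta_1)-f_\ell(\Delta_2)$. Kong and Valiant (2017) use related products to estimate spectral moments.

Since $\mathcal L$ involves unknown parameters, we search over operators of the form

$$\mathcal L'w=\sum_kS_kwE_k+\sum_{j=0}^JS^jwE_j',\qquad w\in\mathbb R^{p\times u'},\quad u'\le\kappa,\tag{8}$$

where $J$ is finite and $E_k,E_j'$ are symmetric rational matrices. A *candidate* consists of such an operator, a degree $\ell$, and rational numbers $\alpha,\rho\in(0,1)$. It produces an estimate as follows.

1. Hold out a fraction $\alpha$ of each group, and compute $P=P_\rho(\mathcal L')$ from the remaining observations.
2. Compute $\widehat D_\ell$ from the held-out observations.
3. Take the best rank-$\kappa$ approximation of $P\widehat D_\ell P$, and project it onto the Frobenius ball of radius $2\sqrt\kappa\max|f|$.

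Enumerate the candidates by increasing description length. Before fitting them, reserve a fraction $1/\log N$ of each group for validation. Compute the first $\lceil\log N\rceil$ candidate estimates $\widehat\delta_j$, using zero for any that the sample is too small to define. The final estimator $\widehat\delta$ is the one that minimizes

$$\|\widehat\delta_j\|_F^2-2\operatorname{tr}\big(\widehat\delta_j^{\mathrm T}\widehat D^{\,\mathrm{val}}_{\ell_N}\big).\tag{9}$$

Here $\widehat D^{\,\mathrm{val}}_{\ell_N}$ is computed from the validation sample, and $\ell_N\to\infty$ at a slow rate that depends only on $f$ and $\kappa$ (Section A6). The computation consists of polynomially many matrix products and spectral decompositions of polynomial size.

## 4. Theory

We first identify the minimax risk, and then show that the estimator above attains it. All proofs are in the Supplementary Materials below.

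**THEOREM 1:** *Under (C1) and (C2), for every continuous $f$,*

$$\lim_{N\to\infty}R_N=\operatorname{tr}(T^2)-\operatorname{tr}(TMTM),$$

*where $M$ is given by (4) at the largest solution of (3).*

The matrix $M$ does not depend on $f$, so a single calculation serves both covariance and precision differences. For comparison, the sample covariance difference has risk at least $(\operatorname{tr}\Delta_1)^2/N_1$, which diverges.

**THEOREM 2:** *Under (C1) and (C2), the estimator of Section 3.2, which uses only the data, $f$ and $\kappa$, satisfies*

$$\sup_{(\Gamma,\Gamma_0)}\mathrm E\|\widehat\delta-\delta\|_F^2\longrightarrow R .$$

In the limit, therefore, nothing is lost by not knowing $u$, $\Omega_0$ or the $\Omega_k$, or by restricting to polynomial time. The theorem gives no rate of convergence, and we make no claim about the finite-sample performance of the search over candidates.

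The next result links the formula to the fixed-dimensional theory.

**COROLLARY 1:** *If $\gamma\to0$ with $H$, $\pi_k$ and $\Omega_k$ fixed, then*

$$\frac R\gamma\longrightarrow2\int\operatorname{tr}\Big[T^2\Big\{\sum_k\pi_k\big(t\,\Omega_k^{-1}+t^{-1}\Omega_k-2I\big)\Big\}^{-1}\Big]dH(t).$$

The matrix in braces is the Fisher information, per observation, for rotating $\Gamma$ toward a nuisance eigenvector with eigenvalue $t$. The classical efficiency bound is thus the first-order term of $R$ at $\gamma=0$. An explicit case shows how the risk behaves beyond that term.

**COROLLARY 2:** *Let $K=2$, $\pi_1=\pi_2$, $u=1$, $\Omega_0=I$, $\Omega_1=1+\vartheta$ and $\Omega_2=1-\vartheta$, with $0<\vartheta<1$. Then $M=0$ if $\vartheta^2\le\gamma$, and otherwise*

$$M=\frac{1-\{1-4\gamma(1-\gamma/\vartheta^2)\}^{1/2}}{2\gamma}.$$

*The limiting minimax risk is $4\vartheta^2(1-M^2)$ for the covariance difference, and $4\vartheta^2(1-M^2)/(1-\vartheta^2)^2$ for the precision difference.*

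## SUPPLEMENTARY MATERIALS

### A1. *The spectral measure of the subspace*

Throughout, $(\Gamma,\Gamma_0)$ has the Haar distribution, generated as follows. Let $\theta\in\mathbb R^{p\times u}$ have independent $\mathcal N(0,N/p)$ entries, put $\Gamma=\theta(\theta^{\mathrm T}\theta)^{-1/2}$, and complete the basis uniformly. The Bayes risk under this prior is at most $R_N$. The procedures of Section 3 are orthogonally equivariant, so their risk at every $(\Gamma,\Gamma_0)$ equals their average risk.

Random limits are in probability, and $c$ denotes a constant that does not depend on $N$. Write $\langle v,w\rangle=v^{\mathrm T}w/N$, and write $v\approx w$ if $\|v-w\|_F=o_P(\sqrt N)$. Thus $\theta\approx\sqrt N\Gamma$. The matrix $Y=\sqrt NX\Gamma$ has independent rows, distributed as $\mathcal N(0,\Omega_k)$ in group $k$. It is independent of $X_0=X\Gamma_0$, whose law is invariant under left rotations.

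With probability tending to one, the spectrum of $S$ lies in a fixed set $\mathcal X$. This set is a compact interval in $(0,\infty)$, with zero adjoined if $\gamma>1$. To see this, apply the usual bounds on extreme Gaussian singular values to $X_0$. If $\gamma>1$, use $XX^{\mathrm T}\succeq X_0X_0^{\mathrm T}$. If $\gamma<1$, use that the Schur complement of $X_0^{\mathrm T}X_0$ in $S$ tends to $(1-\gamma)\Omega$. One set $\mathcal X$ serves all ratios near $\gamma$.

**LEMMA 1:** *There is a positive semidefinite matrix measure $\tau$ on $\mathcal X$, diagonal in every eigenbasis of $\Omega$, such that $\langle\varphi(S)\theta,\theta\rangle\to\int\varphi\,d\tau$ for continuous $\varphi$. It satisfies*

$$\int d\tau=I,\qquad\int x\,d\tau=\Omega,\qquad\Pi\,d\tau=I\,dF.\tag{A1}$$

*If $\tau_\omega$ is the diagonal entry for the eigenvalue $\omega$, then the probability measure $x\,d\tau_\omega/\omega$ has Stieltjes transform $m/(1+\omega m)$.*

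*Proof.* The Schur complement formula and the invariance of $X_0$ give

$$\Gamma^{\mathrm T}(S-\zeta)^{-1}\Gamma=-\zeta^{-1}\{I+N^{-1}Y^{\mathrm T}(X_0X_0^{\mathrm T}-\zeta)^{-1}Y\}^{-1}\to-\zeta^{-1}\{I+m(\zeta)\Omega\}^{-1}.$$

Together with $\Gamma^{\mathrm T}S\Gamma\to\Omega$, this proves everything except the last identity in (A1). For that identity, note that

$$|1+\omega m|^2\operatorname{Im}\frac m{1+\omega m}=\operatorname{Im}m .$$

Let $\operatorname{Im}\zeta\downarrow0$. Stieltjes inversion and the continuity of $m$ give the identity on $(0,\infty)$. If $\gamma>1$, then $\tau(\{0\})=\{I+m(0)\Omega\}^{-1}$, which gives it at zero. If $\gamma<1$, neither measure charges zero. ∎

In particular, $\Pi$ is invertible $F$-almost everywhere, and $\Pi^{-1}dF\preceq d\tau$.

### A2. *The matrix equation*

For $\varepsilon\ge0$ and $A,B\succeq0$, define

$$g(A)=\Big\{\sum_k\pi_k(\Omega_k^{-1}+A)^{-1}\Big\}^{-1}-\Omega^{-1}-A,$$

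$$h_\varepsilon(B)=\Big\{\int x(\Pi+\varepsilon I+xB)^{-1}dF\Big\}^{-1}-\Omega^{-1}-B .$$

Then (3) says that $B=g(A)$ and $A=h_0(B)$.

Both maps have the form $Q\mapsto\{\mathrm E(W^{-1}+Q)^{-1}\}^{-1}-\Omega^{-1}-Q$. For $g$, take $W=\Omega_k$ with probability $\pi_k$, so that $\mathrm EW=\Omega$. For $h_\varepsilon$, take $W=x\{\Pi(x)+\varepsilon I\}^{-1}$ with $x\sim\mu$, and read both $W$ and $(W^{-1}+Q)^{-1}$ as zero at $x=0$. By (A1), $\mathrm EW\preceq\Omega$, strictly if $\varepsilon>0$.

We use the variational formula for parallel sums (Anderson and Duffin, 1969), which follows by completing the square:

$$v^{\mathrm T}\{\mathrm E(W^{-1}+Q)^{-1}\}^{-1}v=\min_{\mathrm Ey=v}\mathrm E\,y^{\mathrm T}(W^{-1}+Q)y .$$

The minimum is over random vectors $y$ that vanish where $W=0$. With $y_0=W\Omega^{-1}v$, the quadratic form of either map at $v$ is therefore

$$\min_{\mathrm Ey=v}\mathrm E\big\{(y-y_0)^{\mathrm T}W^{-1}(y-y_0)+(y-v)^{\mathrm T}Q(y-v)\big\}+v^{\mathrm T}\Omega^{-1}(\Omega-\mathrm EW)\Omega^{-1}v.\tag{A2}$$

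Hence $g$ and $h_\varepsilon$ are positive semidefinite, increasing and concave. Also $h_\varepsilon$ increases with $\varepsilon$, and $h_\varepsilon(0)\succ0$ if $\varepsilon>0$. Taking $y=v$ shows that $g\preceq B_\infty:=\sum_k\pi_k\Omega_k^{-1}-\Omega^{-1}$.

**LEMMA 2:** *Let $\varepsilon>0$ and $\Psi=h_\varepsilon\circ g$. The iterates $A_0=0$, $A_{t+1}=\Psi(A_t)$ increase to a fixed point $A^\varepsilon\succ0$. If $0\preceq A\preceq\Psi(A)$, then $A\preceq A^\varepsilon$. The derivative $\mathrm D\Psi(A^\varepsilon)$, acting on symmetric matrices, has spectral radius less than one.*

*Proof.* The iterates are increasing and bounded, so they converge. Let $A\preceq\Psi(A)$, and let $\lambda$ be the least number with $A\preceq\lambda A^\varepsilon$. If $\lambda>1$, concavity gives

$$A\preceq\Psi(\lambda A^\varepsilon)\preceq\lambda A^\varepsilon-(\lambda-1)\Psi(0)\prec\lambda A^\varepsilon,$$

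which is a contradiction. Concavity also gives $\mathrm D\Psi(A^\varepsilon)[A^\varepsilon]\preceq A^\varepsilon-\Psi(0)\preceq(1-c)A^\varepsilon$ with $c>0$. The derivative preserves order, so its powers decay geometrically. ∎

Put

$$B^\varepsilon=g(A^\varepsilon),\qquad C^\varepsilon(x)=\{\Pi(x)+\varepsilon I+xB^\varepsilon\}^{-1},\qquad M^\varepsilon=I-\int C^\varepsilon dF,$$

and let $R^\varepsilon$ be (5) with $M^\varepsilon$ in place of $M$.

*Proof of Proposition 1.* By Lemma 2, $(A^\varepsilon,B^\varepsilon)$ decreases as $\varepsilon\downarrow0$. By monotone convergence, its limit $(A,B)$ solves (3), and

$$M^\varepsilon\to M,\qquad R^\varepsilon\to R.\tag{A3}$$

Since $h_0\preceq h_\varepsilon$, Lemma 2 also shows that

$$0\preceq A'\preceq h_0(g(A'))\quad\Longrightarrow\quad A'\preceq A.\tag{A4}$$

This proves maximality. Finally, $0\preceq I-M\preceq\int\Pi^{-1}dF\preceq I$. ∎

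The next lemma controls the cost of holding out data.

**LEMMA 3:** *With $H$, $\pi_k$ and $\Omega_k$ fixed, $\limsup_{\gamma'\to\gamma}R(\gamma')\le R(\gamma)$.*

*Proof.* In this proof, primes mark quantities at $\gamma'$. Since $\operatorname{tr}(TMTM)$ increases with $M\succeq0$, it suffices to show that $M'\succeq M-o(1)I$.

*Step 1: reduction to $A\succ0$.* Let $v\in\ker A$, with nonzero components $v_\omega$ in the distinct eigenspaces of $\Omega$. Put $q_\omega(x)=|1+\omega m(x)|^{-2}$ for $x>0$, and $q_\omega(0)=0$. All terms of (A2) for $h_0(B)$ vanish at $v$. Therefore

$$\int q_\omega\,d\mu=1\ \text{ for each such }\omega,\qquad\sum_\omega(q_\omega-1)Bv_\omega=0\quad\mu\text{-a.e.}$$

By Lemma 1, $q_\omega d\mu\le x\,d\tau_\omega/\omega$. Both sides have mass one, so they are equal. The transforms $m$ and $m/(1+\omega m)$ are linearly independent, and hence so are the functions $q_\omega-1$. It follows that $Bv_\omega=0$. Taking $y=q_\omega v_\omega$ in (A2) then gives $Av_\omega=0$. Thus $\ker A$ is invariant under $\Omega$ and is contained in $\ker B$.

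For $v\in\ker B$, formula (A2) for $g(A)$ gives

$$A(\Omega_k\Omega^{-1}v-v)=0\qquad\text{for all }k.\tag{A5}$$

So $\ker A$ is invariant under every $\Omega_k$. The iterations of Lemma 2 therefore split over $\ker A$ and its orthogonal complement, for every $\gamma'$. On $\ker A$ we have $B=0$ and $\Pi^{-1}dF=d\tau$, so $M=0\preceq M'$ there. We may thus assume $A\succ0$.

*Step 2: semicontinuity of the integrals.* By (A5) and minimality, $\ker B$ contains no eigenvector of $\Omega$. Every nonzero vector in $\ker\Pi(x)$ is such an eigenvector. So for $0<s\le1$, the function $C=(\Pi+sxB)^{-1}$ is continuous on $\mathcal X$. Completing the square in $C$ gives

$$(\Pi'+sxB)^{-1}\preceq(I-sxCB)\,\Pi'^{-1}(I-sxCB)^{\mathrm T}+sx\,CBC,$$

and $I-sxCB=C\Pi$. By uniqueness in (1) and by Lemma 1, $F'\to F$ and $\tau'\to\tau$ weakly. Using (A1), for $j=0,1$,

$$\int x^j(\Pi'+sxB)^{-1}dF'\preceq\int x^j\{C\Pi\,d\tau'\,\Pi C+sx\,CBC\,dF'\}\longrightarrow\int x^jC\,dF.\tag{A6}$$

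*Step 3: comparison.* Fix $0<t<1$. By concavity, $g(tA)-tg(A)\succeq0$. Suppose that its quadratic form vanishes at $v$. Then the first term of (A2) vanishes at the minimizer for $tA$, so that minimizer is $y_0$. Differentiating in the direction $v-y_0$ gives $\mathrm E(y_0-v)^{\mathrm T}A(y_0-v)=0$, and hence $g(A)v=0$. This inclusion of kernels shows that $g(tA)\succeq sB$ for some $s\in(t,1]$.

By (A6) with $j=1$ and by concavity, for $\gamma'$ near $\gamma$,

$$h_0'(g(tA))\succeq h_0(sB)-o(1)I\succeq sA-o(1)I\succeq tA .$$

Now (A4), applied at $\gamma'$, gives $A'\succeq tA$, so $B'\succeq tB$. By (A6) with $j=0$, we get $I-M'\preceq t^{-1}(I-M)+o(1)I$. Let $t\uparrow1$. ∎

### A3. *Comparison of averaged likelihoods*

After averaging over $\Gamma_0$, the log-likelihood of $\Gamma$ is, up to a constant,

$$l(\Gamma)=-\tfrac12\sum_kN_k\operatorname{tr}(\Omega_k^{-1}\Gamma^{\mathrm T}S_k\Gamma)+N\psi(y).$$

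Here $y_1\ge\dots\ge y_{p-u}$ are the eigenvalues of $\Gamma_0^{\mathrm T}S\Gamma_0$, and

$$\psi(y)=\frac1N\log\int\exp\Big[-\frac N2\operatorname{tr}\{\Omega_0^{-1}O^{\mathrm T}\operatorname{diag}(y)O\}\Big]dO,$$

with $dO$ the Haar measure. We never need to evaluate this integral.

**LEMMA 4:** *The oscillation of $l$ is at most $cN\|S\|$. Let $\Gamma,\Gamma'$ be random $p\times u$ matrices with orthonormal columns. If $\Gamma^{\mathrm T}Q\Gamma-\Gamma'^{\mathrm T}Q\Gamma'\to0$ for each $Q=S_k$ and each $Q=(S+\lambda I)^{-1}$ with $\lambda>0$, then $l(\Gamma)-l(\Gamma')=o_P(N)$.*

*Proof.* Both claims are immediate for the first term of $l$.

The function $\psi$ is convex and symmetric, and its partial derivatives lie in $[-\kappa/2,0]$. The gradient of a symmetric convex function is ordered in the same way as its argument. Apply summation by parts to the inequality $\psi(y')-\psi(y)\ge\nabla\psi(y)^{\mathrm T}(y'-y)$, and then exchange $y$ and $y'$. This gives

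$$|\psi(y)-\psi(y')|\le\kappa\max_j\Big|\sum_{i\le j}(y_i-y_i')\Big|.$$

Let $x_i$ be the eigenvalues of $S$, and put $\sigma_\Gamma(t)=\#\{i:x_i>t\}-\#\{i:y_i>t\}$. By interlacing, $0\le\sigma_\Gamma\le u$. Since $\sum_{i\le j}y_i=\min_{t\ge0}\{jt+\sum_i(y_i-t)_+\}$, we obtain

$$|\psi(y)-\psi(y')|\le\kappa\sup_{t\ge0}\Big|\int_t^\infty\{\sigma_\Gamma(s)-\sigma_{\Gamma'}(s)\}\,ds\Big|.\tag{A7}$$

The right side is at most $\kappa u\|S\|$, which proves the first claim.

Jacobi's identity for complementary minors gives

$$\log\det\{\lambda\Gamma^{\mathrm T}(S+\lambda I)^{-1}\Gamma\}=\log\frac{\prod_i(1+y_i/\lambda)}{\prod_i(1+x_i/\lambda)}=-\int_0^\infty\frac{\sigma_\Gamma(t)}{t+\lambda}\,dt .$$

Pass to a subsequence along which, almost surely, $\|S\|\le\max\mathcal X$ eventually and the hypothesis holds for all rational $\lambda$. The functions $(t+\lambda)^{-1}$ span a dense subspace of $L^1[0,\max\mathcal X]$. So the bounded functions $\sigma_\Gamma-\sigma_{\Gamma'}$ tend to zero in the weak-star topology. Their primitives are equicontinuous, and hence the right side of (A7) tends to zero. ∎

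### A4. *A linear iteration with side information*

Fix $\varepsilon>0$. Give the statistician the extra observation $Z_\varepsilon=\sqrt\varepsilon\,\theta+\xi$, where $\xi$ is an independent standard Gaussian matrix. In this section $A,B,C,Z$ stand for $A^\varepsilon,B^\varepsilon,C^\varepsilon,Z_\varepsilon$, and $V(k)=(\Omega_k^{-1}+A)^{-1}$.

Work in an eigenbasis of $S$. Then $X=U\Lambda$, where $U$ is orthogonal and $\Lambda\in\mathbb R^{N\times p}$ is diagonal with entries $\sqrt{x_i}$. Set $x_i=0$ for $i>\min(N,p)$.

Let $\Phi$ be a $u\times u$ matrix depending on $x$ or on $k$. We write $\Phi\bullet w$ for the result of multiplying the $i$th row of $w$, viewed as a column, by $\Phi(x_i)$, or by $\Phi(k)$ if row $i$ belongs to group $k$. In this notation,

$$\mathcal Lw=\Pi\bullet w+X^{\mathrm T}\{(\Omega_k^{-1}-\Omega^{-1})\bullet Xw\}.\tag{A8}$$

Redefine $\Pi$ as zero off $\mathcal X$. This changes (A8) only with vanishing probability, and ensures that $\|\mathcal L\|\le c(1+\|S\|)$. Let $\mathcal L_\pm$ be the positive and negative parts of $\mathcal L$, and put $\mathcal C_\varepsilon=(\mathcal L_++\varepsilon)^{-1}$. We write $\operatorname{Tr}$ for the trace of an operator on $\mathbb R^{p\times u}$.

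**LEMMA 5:** *The following limits hold for all continuous $\varphi$ and all $k$.*

*(i) There is a function $\widehat\theta$ of $(X,Z)$ such that $(\mathcal L+\varepsilon)\widehat\theta\approx\sqrt\varepsilon Z$ and $N^{-1}\mathrm E\|\widehat\theta-\theta\|_F^2\to\operatorname{tr}(I-M^\varepsilon)$. Both $\langle\varphi(S)\widehat\theta,\widehat\theta\rangle$ and $\langle\varphi(S)\widehat\theta,\theta\rangle$ tend to $\int\varphi\,(d\tau-C\,dF)$, and*

$$\langle X_k\widehat\theta,X_k\widehat\theta\rangle\to\pi_k\{\Omega_k-V(k)\},\qquad\langle\widehat\theta,Z\rangle\to\sqrt\varepsilon I .$$

*(ii) Given all other variables, let $\chi\sim\mathcal N(0,\mathcal C_\varepsilon)$. Then*

$$\langle\varphi(S)\chi,\chi\rangle\to\int\varphi\,C\,dF,\qquad\langle X_k\chi,X_k\chi\rangle\to\pi_kV(k),\qquad N^{-1}\operatorname{Tr}\mathcal C_\varepsilon\to\operatorname{tr}(I-M^\varepsilon).$$

*Proof. Step 1: conditioning.* We use the method of Bolthausen (2014), in the form for Haar matrices of Rangan et al. (2019).

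Choose the singular value decomposition by decomposing $U_1^{\mathrm T}X$, with $U_1$ an independent Haar matrix, and absorbing $U_1$ into the left factor. Let $z=\sqrt N\Lambda\Gamma\approx\Lambda\theta$, and let $\mathcal B$ be the sigma-field generated by $(Y,\Lambda,\theta,\xi)$. The density of $X$ depends on $U$ only through $Y=Uz$. So, given $\mathcal B$, the matrix $U$ is uniform subject to $Uz=Y$.

Reveal $U$ one direction at a time, as it is applied to adaptively chosen vectors. At each stage $U$ is known on a subspace of bounded dimension, and is a uniform isometry between the orthogonal complements. A new unit direction is sent by $U$ to a uniform unit vector in the unexplored space. Realize that vector by projecting and normalizing a fresh column of a standard Gaussian array $\Xi$. It equals $N^{-1/2}$ times that column, up to $o_P(1)$. Treat $U^{\mathrm T}$ in the same way with a second array $\Xi'$. The two arrays are independent of each other and of $\mathcal B$.

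Call $e$ *$\Xi$-white* if $e\approx\Xi Q$, where boundedly many columns are used and $Q=O_P(1)$. Define $\Xi'$-white in the same way. The explored domain of $U$ has an orthonormal basis with three kinds of vectors: those spanning $z$, those close to scaled columns of $\Xi'$, and those whose images are close to scaled columns of $\Xi$. Expanding in this basis gives two rules for matrices $e$ of norm $O_P(\sqrt N)$ that are determined by what has been revealed:

- If $\langle e,z\rangle\to0$ and $\langle e,\Xi'\rangle\to0$, then $Ue$ is $\Xi$-white.
- If $\langle e,Y\rangle\to0$ and $\langle e,\Xi\rangle\to0$, then $U^{\mathrm T}e$ is $\Xi'$-white.

The law of large numbers gives two further facts. If $e$ is white and $\Phi$ is bounded, then $\Phi\bullet e$ is asymptotically orthogonal to each $\mathcal B$-measurable matrix of norm $O_P(\sqrt N)$. If $e$ and $\tilde e$ are white, then

$$\langle\Phi\bullet e,\tilde\Phi\bullet\tilde e\rangle=\mathrm E\{\Phi\,\langle e,\tilde e\rangle\,\tilde\Phi^{\mathrm T}\}+o_P(1),\tag{A9}$$

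where the average is over $k\sim\pi$, or over $x\sim\mu$ for continuous $\Phi,\tilde\Phi$.

*Step 2: the iteration.* Take $A_t$ from Lemma 2, and set

$$B_t=g(A_t),\qquad V_t(k)=(\Omega_k^{-1}+A_t)^{-1},\qquad C_t=(\Pi+\varepsilon I+xB_t)^{-1},$$

$$G_t=\Omega^{-1}+A_t+B_t,\quad G_t'=\Omega^{-1}+A_{t+1}+B_t,\quad J_t=G_tV_t-I,\quad J_t'=xG_t'C_t-I .$$

By the definitions of $g$ and $h_\varepsilon$, we have $\mathrm EJ_t=\mathrm EJ_t'=0$. Differentiation gives

$$\mathrm Dg(A_t)[Q]=\mathrm E\,J_tQJ_t^{\mathrm T},\qquad\mathrm Dh_\varepsilon(B_t)[Q]=\mathrm E\,J_t'QJ_t'^{\mathrm T}.\tag{A10}$$

For an input $\beta\in\mathbb R^{p\times u}$, start from $r_0=0$ and iterate

$$s_t=J_t\bullet r_t,\qquad w_t=C_t\bullet(X^{\mathrm T}s_t+\beta),\qquad r_{t+1}=G_t'\bullet Xw_t-s_t .$$

We consider two inputs. In the *signal case*, $\beta=\sqrt\varepsilon Z$ and $\iota=1$. In the *noise case*, $\beta=\xi$ and $\iota=0$. Define $e_t$ and $e_t'$ by

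$$r_t=\iota A_t\bullet Y+e_t,\qquad U^{\mathrm T}s_t=\iota B_t\bullet z+e_t' .$$

With $\beta_0=\beta-\iota(\varepsilon I+\Pi)\bullet\theta$, substitution gives

$$v_t:=w_t-\iota\theta\approx C_t\bullet(\Lambda^{\mathrm T}e_t'+\beta_0),\tag{A11}$$

$$Ue_t'=J_t\bullet e_t+y_t,\qquad U^{\mathrm T}e_{t+1}\approx J_t'\bullet e_t'+y_t'.\tag{A12}$$

Here

$$y_t=\iota(J_tA_t-B_t)\bullet Y,\qquad y_t'=\iota\,\Omega^{-1}\bullet z+G_t'\bullet\Lambda(C_t\bullet\beta_0)$$

are $\mathcal B$-measurable.

The identity $V_tA_t\Omega_k=\Omega_k-V_t$ gives $\mathrm E\,J_tA_t\Omega_k=B_t\Omega$, so $\langle y_t,Y\rangle\to0$. By (A1),

$$\langle y_t',z\rangle\to\iota\Big(I-G_t'\int xC_t\,dF\Big)=0 .$$

Since $J_t$ and $J_t'$ have mean zero, the rules of Step 1 apply inductively to (A12). Thus $e_t$ is $\Xi$-white and $e_t'$ is $\Xi'$-white. By (A9), all $\langle e_t,e_{t'}\rangle$ and $\langle e_t',e_{t'}'\rangle$ have deterministic limits.

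*Step 3: convergence in $t$.* Write $\simeq$ for equality up to a term whose norm, divided by $\sqrt N$, vanishes as $N\to\infty$ and then $t\to\infty$. By (A9), (A10) and (A12), the limits $Q_t$ of $\langle e_t,e_t\rangle$ satisfy

$$Q_{t+1}=\mathrm D\Psi(A_t)[Q_t]+O(1).$$

They are therefore bounded, by Lemma 2. Now subtract consecutive instances of (A12). Since all coefficients converge, the limits $\tilde Q_t$ of $\langle e_{t+1}-e_t,e_{t+1}-e_t\rangle$ satisfy

$$\tilde Q_{t+1}=\mathrm D\Psi(A)[\tilde Q_t]+o(1).$$

Hence $\tilde Q_t\to0$ and $r_{t+1}\simeq r_t$.

We have $r_t+s_t=G_tV_t\bullet r_t$ and $r_{t+1}+s_t=G_t'\bullet Xw_t$, and $G_t,G_t'$ have the same limit. Therefore

$$Xw_t\simeq V\bullet r_t,\qquad s_t\simeq(\Omega^{-1}+B-\Omega_k^{-1})\bullet Xw_t,\qquad(\mathcal L+\varepsilon)w_t\simeq\beta.\tag{A13}$$

The last relation follows by inserting the second into the definition of $w_t$ and using (A8).

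*Step 4: the signal case.* We show by induction that $\langle e_t,e_t\rangle\to A_t$ and $\langle e_t',e_t'\rangle\to B_t$. Assume the first limit. Since $V_t(A_t\Omega_kA_t+A_t)=\Omega_kA_t$,

$$\begin{aligned}\langle s_t,s_t\rangle&\to\mathrm E\,J_t(A_t\Omega_kA_t+A_t)J_t^{\mathrm T}\\&=(G_t-A_t)\Omega(G_t-A_t)-(G_t-A_t)=B_t\Omega B_t+B_t .\end{aligned}$$

This gives the second limit. Here $\beta_0=\sqrt\varepsilon\xi-\Pi\bullet\theta$, so (A1) and (A11) give

$$\langle\varphi(S)v_t,v_t\rangle\to\int\varphi\,C_t\,dF,\qquad\langle\varphi(S)v_t,\theta\rangle\to-\int\varphi\,C_t\,dF,\qquad\langle v_t,\xi\rangle\to\sqrt\varepsilon\int C_t\,dF.\tag{A14}$$

They also give $\langle G_t'\bullet\Lambda v_t,e_t'\rangle\to B_t$. Now $U^{\mathrm T}e_{t+1}\approx\Omega^{-1}\bullet z+G_t'\bullet\Lambda v_t-e_t'$, so

$$\langle e_{t+1},e_{t+1}\rangle\to\Omega^{-1}+G_t'+B_t-2\Omega^{-1}-2B_t=A_{t+1}.$$

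This completes the induction.

For fixed $t$, the ratio $\|w_t\|_F/\|\beta\|_F$ is bounded by a polynomial in $\|X\|$. So the first limit in (A14), with $\varphi=1$, also holds in mean. Put $\widehat\theta=w_{t_N}$, with $t_N\to\infty$ slowly enough. Part (i) follows from (A13), (A14) and $V(A\Omega_kA+A)V=\Omega_k-V$.

*Step 5: the noise case.* By (A11), $\langle\varphi(S)w_t,\xi\rangle\to\int\varphi\,C_t\,dF$. The matrix $X\xi=U\Lambda\xi$ is $\Xi$-white, and (A12) gives $\langle r_{t+1},X\xi\rangle\to I$. By (A9) and (A13), $\langle X_kw_t,X_k\xi\rangle$ tends to $\pi_kV(k)$ as $N\to\infty$ and then $t\to\infty$.

We next show that $\mathcal L_-$ is negligible. For $\eta>0$, put $\mathcal Q=\{(\mathcal L+\varepsilon)^2+\eta^2\}^{-1/2}$. Then

$$\|\mathcal Q\xi\|_F\le\|w_t\|_F+\eta^{-1}\|(\mathcal L+\varepsilon)w_t-\xi\|_F .$$

Since $\xi$ is independent of $X$, Step 3 gives $N^{-1}\operatorname{Tr}\mathcal Q^2\le c_\varepsilon+o_P(1)$, with $c_\varepsilon$ independent of $\eta$.

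Consider any weak limit of $N^{-1}$ times the expected eigenvalue counting measure of $\mathcal L$. It gives mass at most $2c_\varepsilon\eta^2$ to $(-\varepsilon-\eta,-\varepsilon+\eta)$. This holds for every $\varepsilon>0$, and $\mathcal L$ does not depend on $\varepsilon$. So the distribution function of the limit has derivative zero at every negative point, and the limit does not charge $(-\infty,0)$. Hence $\operatorname{Tr}\mathcal L_-^2=o_P(N)$.

Let $\mathcal A$ be an operator that depends only on $X$ and has norm $O_P(1)$. Then $\mathcal L_-\mathcal A\xi\approx0$. Since $(\mathcal L+\varepsilon)\mathcal C_\varepsilon=I-\mathcal L_-/\varepsilon$, relation (A13) shows that

$$\operatorname{tr}\langle\mathcal C_\varepsilon\xi,\mathcal A\xi\rangle-\operatorname{tr}\langle w_t,\mathcal A\xi\rangle\to0$$

as $N\to\infty$ and then $t\to\infty$. Both $\operatorname{tr}\langle\mathcal C_\varepsilon\xi,\mathcal A\xi\rangle$ and $\operatorname{tr}\langle\chi,\mathcal A\chi\rangle$ equal $N^{-1}\operatorname{Tr}(\mathcal C_\varepsilon\mathcal A)+o_P(1)$. Part (ii) follows by taking $\mathcal Aw=\varphi(S)wE$ and $\mathcal Aw=X_k^{\mathrm T}X_kwE$, for arbitrary $u\times u$ matrices $E$. ∎

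### A5. *The lower bound*

We prove that $\liminf R_N\ge R$. Let $\operatorname{Ent}(s)$ be the conditional differential entropy of $\theta$ given $(X,Z_s)$. Put $\bar\theta_s=\mathrm E(\theta\mid X,Z_s)$ and $\operatorname{mmse}(s)=\mathrm E\|\theta-\bar\theta_s\|_F^2$. We use two identities for Gaussian channels, applied conditionally on $X$ (Guo, Shamai and Verdú, 2005; Payaró and Palomar, 2009):

$$\operatorname{Ent}'(s)=-\tfrac12\operatorname{mmse}(s),\qquad\operatorname{mmse}'(s)=-\mathrm E\|\operatorname{cov}(\operatorname{vec}\theta\mid X,Z_s)\|_F^2.\tag{A15}$$

*Step 1: an entropy bound.* The posterior density of $\theta$ given $(X,Z_\varepsilon)$ is

$$\mathsf p(w)\propto\exp\Big[-\tfrac12(p/N+\varepsilon)\|w\|_F^2+\sqrt\varepsilon\operatorname{tr}(w^{\mathrm T}Z_\varepsilon)+l\{w(w^{\mathrm T}w)^{-1/2}\}\Big].$$

Put $\theta^*=\widehat\theta+\chi$, and let $\mathsf g$ be its Gaussian density given $(X,Z_\varepsilon)$. By Lemmas 1 and 5, each of

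$$\langle\varphi(S)w,w\rangle,\qquad\langle X_kw,X_kw\rangle,\qquad\langle w,Z_\varepsilon\rangle$$

has the same limit at $w=\theta^*$ as at $w=\theta$. Lemma 4 therefore gives $\log\mathsf p(\theta)=\log\mathsf p(\theta^*)+o_P(N)$.

The ratio $\mathsf p(\theta^*)/\mathsf g(\theta^*)$ has mean one. By Markov's inequality,

$$\log\mathsf p(\theta)\le\log\mathsf g(\theta^*)+o_P(N)=-\tfrac12\log\det(2\pi e\,\mathcal C_\varepsilon)+o_P(N).$$

The oscillation bound of Lemma 4, together with $\mathcal C_\varepsilon\preceq\varepsilon^{-1}I$, gives

$$N^{-1}\{\log\mathsf p(\theta)+\tfrac12\log\det(2\pi e\,\mathcal C_\varepsilon)\}\le c(1+\|S\|).$$

The positive part of the left side is thus uniformly integrable. Taking expectations,

$$\operatorname{Ent}(\varepsilon)\ge\tfrac12\mathrm E\log\det(2\pi e\,\mathcal C_\varepsilon)-o(N).\tag{A16}$$

*Step 2: the estimator $\widehat\theta$ is optimal.* Let $L>1>\varepsilon$. Since $\theta-Z_L/\sqrt L$ is Gaussian, $\operatorname{Ent}(L)\le(pu/2)\log(2\pi e/L)$. Also $\log\det(L\mathcal C_L)\ge-pu\|\mathcal L\|/L$, and the derivative of $\log\det\mathcal C_s$ is $-\operatorname{Tr}\mathcal C_s$. By (A15) and (A16),

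$$\int_\varepsilon^L\operatorname{mmse}(s)\,ds\ge\mathrm E\log\det(L\mathcal C_\varepsilon)-o(N)\ge\int_\varepsilon^L\mathrm E\operatorname{Tr}\mathcal C_s\,ds-\frac{cN}L-o(N),$$

with $c$ independent of $L$.

Put $d_N(s)=\operatorname{tr}(I-M^s)-\operatorname{mmse}(s)/N$, so that $|d_N|\le u$. Lemma 5(i) gives $\liminf d_N(s)\ge0$ for every $s>0$. Lemma 5(ii) and the last display give $\limsup\int_\varepsilon^Ld_N\le c/L$. Since $L$ is arbitrary, $\int_\varepsilon^1|d_N|\to0$. Since $\varepsilon$ is arbitrary, $\int_0^1|d_N|\to0$.

*Step 3: the quadratic target.* By (A15), the integral over $s$ of $\mathrm E\|\operatorname{cov}(\operatorname{vec}\theta\mid X,Z_s)\|_F^2$ is at most $uN$. So every subsequence has a further subsequence along which, for almost every $s\in(0,1)$,

$$d_N(s)\to0,\qquad\mathrm E\|\operatorname{cov}(\operatorname{vec}\theta\mid X,Z_s)\|_F^2=o(N^2).$$

Fix such an $s$, and take $\widehat\theta$ from Lemma 5 with $\varepsilon=s$. The first limit gives $\bar\theta_s\approx\widehat\theta$, and hence $\langle\bar\theta_s,\bar\theta_s\rangle\to M^s$. The second gives

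$$\mathrm E\big\|\mathrm E(\theta T\theta^{\mathrm T}\mid X,Z_s)-\bar\theta_sT\bar\theta_s^{\mathrm T}\big\|_F^2=o(N^2).$$

Moreover, $\mathrm E\|\theta T\theta^{\mathrm T}/N-\delta\|_F^2\to0$, and all moments of $\|\bar\theta_s\|_F/\sqrt N$ are bounded by Jensen's inequality. The Bayes risk for $\delta$ given $(X,Z_s)$ is therefore

$$\operatorname{tr}(T^2)-\mathrm E\|\bar\theta_sT\bar\theta_s^{\mathrm T}/N\|_F^2+o(1)\to R^s .$$

This risk is at most $R_N$. Let $s\downarrow0$ and use (A3). ∎

### A6. *The upper bound, and proofs of Theorems 1 and 2*

*Proof of Proposition 2.* Put $\eta=\rho/(4u)$. Each eigenvalue of $\mathcal L$ that is at most $\eta$ contributes at least $1/(2\eta)$ to $\operatorname{Tr}\mathcal C_\eta$. By Lemma 5(ii), there are at most $\rho N/2+o_P(N)$ such eigenvalues.

Take $\varepsilon\le\min(1,\eta^2/4)$. Let $\mathcal L'$ be a self-adjoint operator with $\|\mathcal L'-\mathcal L\|\le\sqrt\varepsilon$, with probability tending to one, and let $P=P_\rho(\mathcal L')$. With probability tending to one, the cutoff satisfies $\lambda_*\ge\eta/2$, and Lemma 5(i) gives $\|\mathcal L'\widehat\theta\|_F\le c\sqrt{\varepsilon N}$. Here $c$ depends on neither $\varepsilon$ nor $\rho$. It follows that

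$$\|(I-P)\widehat\theta\|_F\le c\sqrt{\varepsilon N}/\rho .$$

Among matrices of the form $PQP$, the closest to $\delta$ is $P\delta P$. Take $Q=\widehat\theta T\widehat\theta^{\mathrm T}/N$. By Lemma 5(i), $\|\delta-Q\|_F^2\to R^\varepsilon$. Therefore

$$\|\delta-P\delta P\|_F\le\sqrt{R^\varepsilon}+c\sqrt\varepsilon/\rho+o_P(1).\tag{A17}$$

The left side is bounded. Take $\mathcal L'=\mathcal L$ and let $\varepsilon\downarrow0$. ∎

The side information enters this argument only through the comparison matrix $Q$; the projection $P$ does not use it. Moreover, $a$ and $b$ are continuous on $\mathcal X$. By polynomial approximation, for each such $\varepsilon$ the bound (A17) holds for some operator of the form (8).

*The refit.* We use the following standard bound (Vershynin, 2018, Section 4.7). The second moment matrix of $N'$ centered Gaussian vectors in dimension $r$, with covariance of norm at most $\kappa$, has root mean square operator error at most $c(\sqrt{r/N'}+r/N')$.

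Suppose that all batches have size at least $N'$, and that $P$ is a projection of rank $r\le N'$, independent of the batches. Write

$$S_k^{(1)}\cdots S_k^{(j)}-\Delta_k^j=\sum_{i=1}^j\Delta_k^{i-1}(S_k^{(i)}-\Delta_k)S_k^{(i+1)}\cdots S_k^{(j)} .$$

Multiply by $P$ on both sides, and in the $i$th term condition on the later batches. Only the compression of $S_k^{(i)}-\Delta_k$ to a subspace of dimension at most $2r$ enters. Each later factor has root mean square norm at most $c(1+p/N')$. Hence

$$\{\mathrm E\|P(\widehat D_\ell-\delta)P\|^2\}^{1/2}\le2\max|f-f_\ell|+c_\ell\sqrt{r/N'}\,(1+p/N')^\ell,\tag{A18}$$

where $c_\ell$ depends only on $f_\ell$ and $\kappa$.

The matrix $P\delta P$ has rank at most $\kappa$. So the rank-$\kappa$ approximation of $P\widehat D_\ell P$ is within $2\sqrt{2\kappa}\,\|P(\widehat D_\ell-\delta)P\|$ of it in Frobenius norm. The final projection is onto a ball containing $\delta$, and cannot increase the loss.

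*A good candidate exists.* Removing the validation sample changes none of the limits in (C1). The sample used to compute $P$ has ratio $\gamma'=\gamma/(1-\alpha)$. Make the following choices in order.

1. Choose $\alpha$ small, so that $\gamma'\ne1$ and, by Lemma 3, $R(\gamma')$ exceeds $R$ by as little as desired.
2. Choose $\ell$ to make the first term of (A18) small.
3. Choose $\rho$ to make the second term of (A18) small.
4. Choose $\varepsilon$, and then an operator (8), so that the bound (A17) at $\gamma'$ is close to $\sqrt{R(\gamma')}$.

This proves that

$$\inf_j\ \limsup_N\ \mathrm E\|\widehat\delta_j-\delta\|_F^2\le R.\tag{A19}$$

*Selection.* The criterion (9) equals

$$\|\widehat\delta_j-\delta\|_F^2-\|\delta\|_F^2-2\operatorname{tr}\{\widehat\delta_j^{\mathrm T}(\widehat D^{\,\mathrm{val}}_{\ell_N}-\delta)\}.$$

Each $\widehat\delta_j$ is bounded and independent of the validation sample. Its rows and columns span a space of dimension at most $2\kappa$. Apply (A18) to that space, with $N'$ of order $N/(\ell_N\log N)$. The approximation error is uniform in $j$, and the stochastic errors can be summed over the $\lceil\log N\rceil$ candidates.

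Choose $\ell_N\to\infty$ so slowly that $\ell_N\le\log\log N$ and $c_{\ell_N}\le\log N$ for large $N$. Then

$$\mathrm E\max_j\big|\operatorname{tr}\{\widehat\delta_j^{\mathrm T}(\widehat D^{\,\mathrm{val}}_{\ell_N}-\delta)\}\big|\le c\max|f-f_{\ell_N}|+N^{-1/2+o(1)}\to0 .$$

By (A19), $\limsup\mathrm E\|\widehat\delta-\delta\|_F^2\le R$. By equivariance, this risk is the same at every $(\Gamma,\Gamma_0)$, so it is at least $R_N$. Together with Section A5, this proves Theorems 1 and 2. ∎

### A7. *Proofs of the corollaries*

*Proof of Corollary 1.* The imaginary part of (1) gives $\gamma\int|tm/(1+tm)|^2dH\le1$. By (1) and the Cauchy–Schwarz inequality, $|1+\zeta m(\zeta)|\le\sqrt\gamma$. As $\gamma\to0$, therefore,

$$\Pi(x)\to\Pi_0(x)=x\Omega^{-1}-2I+\Omega/x$$

uniformly on compact subsets of $(0,\infty)$. Also $F/\gamma\to H$ weakly, with all supports inside one such subset.

Fix $\lambda>0$. As in (A5), the kernel of $g(\lambda I)$ contains no eigenvector of $\Omega$. So $\Pi_0+x\,g(\lambda I)$ is uniformly positive definite on that subset. It follows that $h_0(g(\lambda I))\succeq(c/\gamma)I\succeq\lambda I$ for small $\gamma$. By (A4), $g(\lambda I)\preceq B\preceq B_\infty$.

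Since $g(\lambda I)\to B_\infty$ as $\lambda\to\infty$, we get $B\to B_\infty$, and

$$(I-M)/\gamma\to\int\{\Pi_0(t)+tB_\infty\}^{-1}dH(t).$$

Finally, $R=2\operatorname{tr}\{T^2(I-M)\}+O(\gamma^2)$. ∎

*Proof of Corollary 2.* Here $\Omega=1$, so $\Pi=\gamma$ by (6). The pair $A=B=0$ solves (3) and gives $M=0$.

For $B>0$, define $M$ by (4). Evaluating (1) at $\zeta=-\gamma/B$ gives $1-M=1/\{1+m(\zeta)\}$, and then

$$\int\frac{x\,dF}{\gamma+xB}=(1-M)(1-\gamma M),\qquad B=\frac{\gamma M}{(1-M)(1-\gamma M)},\qquad h_0(B)=\frac M{1-M}.$$

As $B$ ranges over $(0,\infty)$, $M$ ranges over $(0,\min(1,1/\gamma))$. Direct calculation gives $g(A)=\vartheta^2A/\{1+(1-\vartheta^2)A\}$. The equation $B=g(h_0(B))$ thus reduces to

$$M-\gamma M^2=1-\gamma/\vartheta^2 .$$

If $\vartheta^2\le\gamma$, it has no root in that range. Otherwise it has exactly one, which is the root stated. The risks follow from (5), with $T=2\vartheta$ and $T=-2\vartheta/(1-\vartheta^2)$. ∎
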